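# LIMITS OF WAVELET SHRINKAGE IN CONTROLLING THE GIBBS PHENOMENON IN NOISY DECONVOLUTION

Claude

*Autonomous unpublished manuscript*

When a blurred and noisy picture is restored, ringing near its edges can be measured by the Hausdorff distance between the graphs of the picture and its estimator. Chandrawansa, Ruymgaart and van Rooij obtained a speed of convergence in this metric by Cesàro averaging, and suggested wavelets as a possible improvement. We establish two limits on such an improvement. They concern smooth orthonormal wavelets and bounded, compactly supported, finitely smoothing kernels, of any degree of ill-posedness in dimension at least two, and of degree above 3/2 in dimension one. First, wavelet-vaguelette thresholding at the usual noise level is inconsistent for every signal with a regular edge, also after cycle spinning. Second, consider all estimators that never enlarge an empirical wavelet coefficient, including those that know the signal. For the indicator of almost every box, each of them is slower by a power of the sample size than a linear kernel estimator. The second result needs a condition on the shape of the wavelet, which we verify for the usual Meyer wavelets. Shrinkage adapted to the box does attain some power rate.

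**Key words:** Deconvolution, Gibbs Phenomenon, Hausdorff Metric, Wavelet Shrinkage, Lower Bounds.

**AMS subject classifications:** 62G08, 42C40, 94A12.

## 1. Introduction

A picture with sharp edges is a discontinuous function $\theta$ on $\mathbb R^d$. When it is blurred by a known kernel $w$ and measured with error at random locations, the data are $n$ independent copies of $(Y,Z)$, where

$$Y=(w*\theta)(Z)+E.\tag{1.1}$$

Let the Fourier transform of $w$ have modulus of exact order $\prod_i(1+|\omega_i|)^{-\nu_i}$, and put $\nu=\nu_1+\dots+\nu_d$. Chandrawansa, Ruymgaart and van Rooij [3] assess an estimator by the Hausdorff distance $d_{\mathcal H}$ between extended graphs, which registers overshooting however narrow it is. For piecewise Lipschitz signals, bounded supports and bounded errors, their Cesàro estimator converges at the speed

$$n^{-1/(4\nu+4d+2)}\sqrt{\log n}.\tag{1.2}$$

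**Example:** In the running example of [3], $\theta$ is the indicator of $[-1,1]^2$ and $w(x)=\prod_{i=1}^2(1-|x_i|)^+\cos x_i$. Here $d=2$ and $\nu_1=\nu_2=2$.

The paper [3] ends by naming wavelet methods as a promising alternative whose analysis in this metric may be difficult. Such methods estimate the wavelet coefficients of $\theta$ and then shrink them toward zero (Donoho [6], Johnstone et al. [8]). In integral metrics their adaptation to jumps is a main reason for preferring them to linear methods.

We show that the comparison is reversed in the Hausdorff metric. Assume that $\nu+d/2>2$, which is automatic for bounded kernels when $d\ge2$. Under the standing assumptions of Sections 2 and 3, we obtain the following results.

1. Thresholding at the usual noise level is almost surely inconsistent for every signal with a regular edge (Theorem 1).
2. Let the wavelet satisfy Condition (2.3), as the usual Meyer wavelets do. There is an $\alpha<2/3$, depending only on the wavelet, such that for the indicator of almost every box, every shrinkage estimator has risk at least
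$$c\,n^{-\alpha/(2\nu+d)}.\tag{1.3}$$
The shrinkage factors may depend on all the data and on $\theta$ itself (Theorem 2).
3. For almost every box, suitable shrinkage factors depending on the box give a power rate (Theorem 3).

For comparison, a linear kernel estimator recovers every box at the speed $(\log n/n)^{1/(2\nu+d+2)}$. Its exponent exceeds $\frac23(2\nu+d)^{-1}$ exactly when $\nu+d/2>2$.

We close with an outline of the argument. Suppose that an upward jump at $t$ is smoothed over a width $h$ without overshooting. The residual is then negative to the left of $t$ and positive to the right, so its first moment about $t$ is at least of order $h^2$. Thresholding changes the coarse coefficients too little to produce such a moment. General shrinkage can change them more, but only in one direction. At a positive proportion of the levels we find two wavelets for which this is the wrong direction. At each of these levels a fixed fraction of the moment is forced away from the edge, until it appears as vertical error.

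Section 2 constructs the pair of wavelets, and Section 3 describes the estimators. Sections 4 and 5 treat thresholding and general shrinkage. Routine estimates of the noise are in the Appendix.

## 2. Notation and Preliminaries on Wavelets

We write $\widetilde f(\omega)=\int e^{i\langle\omega,x\rangle}f(x)\,dx$. Positive constants $c,C$ may depend on the signal, the kernel, the error distribution and the wavelet, but not on $n$ or on a resolution level.

The extended graph $\Gamma_f$ of a bounded function consists of the points $(x,y)$ with $y$ between the lower and upper semicontinuous envelopes of $f$ at $x$. The Hausdorff distance between $\Gamma_f$ and $\Gamma_g$ is $d_{\mathcal H}(f,g)$. It is at most $\sup|f-g|$.

A box is a product of nondegenerate compact intervals. Let $\theta$ be the indicator of a box, and let $f$ be continuous with values in $[-\varepsilon,1+\varepsilon]$. If $|f-\theta|\le\varepsilon$ at all points at distance at least $\varepsilon$ from the boundary, the intermediate value theorem gives

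$$d_{\mathcal H}(f,\theta)\le C\varepsilon.\tag{2.1}$$

**Definition:** A signal has a *regular edge* at $x_0$ if, near $x_0$, it equals $\theta_0$ on $\{F<0\}$, equals $\theta_0+\theta_1$ on $\{F>0\}$, and takes one of these two values on $\{F=0\}$. Here $\theta_0,\theta_1$ are Lipschitz, $\theta_1(x_0)\ne0$, and $F$ is $C^1$ with $F(x_0)=0$ and $\nabla F(x_0)\ne0$. The edge is *flat with abscissa $t$* if $F(x)=x_1-t$.

After a change of sign we may assume that $\theta_1(x_0)>0$.

**Assumptions on the wavelet:** The real functions $\phi$ and $\psi$ are the scaling function and wavelet of an orthonormal multiresolution analysis, with $\int\phi=1$. They are $C^2$ and, together with their first two derivatives, decrease faster than any power.

It is standard (Daubechies [5]) that then

$$\sum_l\phi(x-l)=1,\qquad \int x^m\psi(x)\,dx=0\quad(m=0,1,2).\tag{2.2}$$

Put $\psi^0=\phi$ and $\psi^1=\psi$. An index is $\lambda=(j,k,e)$, with $j\ge0$, $k\in\mathbb Z^d$ and $e\in\{0,1\}^d$, where $e=0$ is allowed only for $j=0$. We use the normalization

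$$\psi_\lambda(x)=\prod_{i=1}^d\psi^{e_i}(2^jx_i-k_i),\qquad c_\lambda(f)=2^{jd}\int f\psi_\lambda,\qquad P_Jf=\sum_{\lambda:\,j<J}c_\lambda(f)\psi_\lambda .$$

In one variable, the wavelet coefficients of $1_{[t,\infty)}$ are $\Psi(2^jt-k)$, where $\Psi(u)=\int_u^\infty\psi$. For Theorem 2 only, we require that

$$\Psi(u)\Psi''(u)>0\quad\text{for some }u\in\mathbb R.\tag{2.3}$$

This can fail only if $\psi'$ vanishes at every simple zero of $\Psi$.

**Example:** Let $\psi$ be a Meyer wavelet built from a smooth nondecreasing auxiliary function. Up to a translation and a constant factor,

$$\Psi(x)=\int_{2\pi/3}^{8\pi/3}B(\omega)\frac{\sin x\omega}{\omega}\,d\omega,$$

where $0\le B\le1$, and $B\ge2^{-1/2}$ on $[4\pi/3,2\pi]$. Thus $\Psi''(x)<0$ for small $x>0$, whereas

$$-\frac9{16}\Psi''\Big(\frac34\Big)\le\int_{\pi/2}^{\pi}u\sin u\,du+\frac1{\sqrt2}\int_\pi^{3\pi/2}u\sin u\,du=\pi-1-\frac{\pi+1}{\sqrt2}<0.$$

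For $0<x\le3/4$ we have $x\omega\le2\pi$ on the range of integration, so

$$\Psi''(x)+\frac{\pi^2}{x^2}\Psi(x)=\int B(\omega)\Big(\frac{\pi^2}{x^2}-\omega^2\Big)\frac{\sin x\omega}{\omega}\,d\omega>0.$$

Hence $\Psi>0$ at the last zero of $\Psi''$ in $(0,3/4)$, and (2.3) holds just to the right of that zero.

We now use (2.3) to construct a test function. Choose $u_1$ with $\Psi(u_1)\psi'(u_1)<0$. After moving it slightly, we also have $\psi(u_1)\ne0$. The function $\Psi\psi=-\frac12(\Psi^2)'$ takes both signs, so there is a $u_0$ at which its sign is opposite to that at $u_1$. Put $\epsilon_i=\operatorname{sgn}\Psi(u_i)$.

For a large integer $p$, choose $k_*\in\mathbb Z$ such that $u_*=2^{-p}(u_1+k_*)$ is within $2^{-p}$ of $u_0$. For $u$ near $u_*$ define

$$g_u(y)=\epsilon_1\psi(2^p(u+y)-k_*)+a(u)\,\epsilon_0\psi(u+y),\qquad a(u)=-\frac{\epsilon_1\psi(2^pu-k_*)}{\epsilon_0\psi(u)}.\tag{2.4}$$

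Then $g_u(0)=0$. The number $a(u_*)$ is positive and remains bounded as $p\to\infty$, and

$$g_{u_*}'(0)=-2^p|\psi'(u_1)|+\mathcal O(1).$$

Fix $p$ so that this derivative is below $-2$. By continuity there are an interval $U$ about $u_*$, of length $0<|U|<1$, and a number $0<y_0\le1$ such that, for $u\in U$,

$$0<a(u)\le C,\qquad \epsilon_0\Psi(u)\ge c,\qquad\epsilon_1\Psi(2^pu-k_*)\ge c,\tag{2.5}$$

$$\operatorname{sgn}(y)g_u(y)\le-|y|\quad\text{for }|y|\le y_0.\tag{2.6}$$

Moreover, $|g_u(y)|\le C\min(|y|,1)$. Consequently there are $0<\beta\le1$ and $q\in\mathbb N$ such that

$$(1+\beta)\min(|y|,2^{-q})+\beta\operatorname{sgn}(y)g_u(y)\le\min(|y|,1),\qquad y\in\mathbb R,\ u\in U.\tag{2.7}$$

For $|y|\le y_0$ this follows from (2.6). For $|y|>y_0$, each term on the left is at most half the right side once $\beta$ is small and $q$ is large. The number

$$\eta=q^{-1}|U|\log_2(1+\beta)\in(0,1)\tag{2.8}$$

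depends only on the wavelet.

## 3. The Estimators and Their Elementary Properties

**Basic assumptions:** The signal is bounded and measurable, with compact support in $(-\sigma,\sigma)^d$. The kernel is bounded, has support in $[-\sigma,\sigma]^d$, and satisfies

$$c\le|\widetilde w(\omega)|\prod_{i=1}^d(1+|\omega_i|)^{\nu_i}\le C.\tag{3.1}$$

As in [3], $Z$ is uniform on $\Sigma=[-2\sigma,2\sigma]^d$. The error is bounded, centered and independent of $Z$, and it has positive variance. The wavelet is smooth enough that $|\widetilde\phi(\omega)|+|\widetilde\psi(\omega)|\le C(1+|\omega|)^{-\nu-2}$.

Write $\kappa=\nu+d/2$. Since $w\in L^2$, each $\nu_i$ exceeds $1/2$. Thus $\kappa>d$, and in particular $\kappa>2$ whenever $d\ge2$.

Define the vaguelette $v_\lambda$ by $\widetilde v_\lambda=2^{jd}\widetilde\psi_\lambda/\overline{\widetilde w}$. Parseval's identity gives $\int v_\lambda\,(w*f)=c_\lambda(f)$ for $f\in L^2$. Hence

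$$\widehat c_\lambda=\frac{|\Sigma|}n\sum_{i=1}^nY_iv_\lambda(Z_i)=c_\lambda(\theta)+\xi_\lambda,\qquad\mathbb E\xi_\lambda=0.\tag{3.2}$$

Let $\Lambda_n$ be the set of indices with $2^{jd}\le n/\log n$ and $\|2^{-j}k\|\le n$. With a sufficiently large constant $C_0\ge1$, put

$$s_j=2^{\kappa j}n^{-1/2},\qquad\tau_j=C_0s_j\sqrt{\log n}.$$

We show in the Appendix that, for large $n$,

$$\mathbb P(\Omega_n)\ge1-n^{-3},\qquad\Omega_n=\{|\xi_\lambda|\le\tau_j\text{ for all }\lambda\in\Lambda_n\}.\tag{3.3}$$

If in addition $\lambda\in\Lambda_n$ has large $j$, and $2^{-j}k$ lies in a fixed compact subset of $(-\sigma,\sigma)^d$, then

$$\mathbb E\xi_\lambda^2\le Cs_j^2,\qquad\mathbb E(\pm\xi_\lambda)^+\ge cs_j.\tag{3.4}$$

**Definition:** A *shrinkage estimator* is any bounded measurable function $\widehat\theta$, possibly depending on both the data and $\theta$, such that

$$|c_\lambda(\widehat\theta)|\le|\widehat c_\lambda|\quad\text{whenever }j\ge1.\tag{3.5}$$

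A sequence of estimators is of *thresholding type* if, for a constant $A$ and levels $J=J(n)\to\infty$,

$$\widehat\theta_n=\sum_{\lambda\in\Lambda_n,\ j<J}b_\lambda\psi_\lambda,\qquad|b_\lambda-\widehat c_\lambda|\le A\tau_j,\qquad\tau_J\le A.\tag{3.6}$$

Class (3.6) contains hard and soft thresholding with thresholds $\mathcal O(\tau_j)$. It also contains James–Stein shrinkage in blocks of length $\mathcal O(\log n)$, as in Cai [1]. The condition on $J$ permits any cutoff up to the customary order $2^J\asymp(n/\log n)^{1/(2\nu+d)}$. If the rule discards all coefficients of modulus at most $2\tau_j$, the finer levels in $\Lambda_n$ may be included too. Indeed, on $\Omega_n$ they are discarded as soon as $\tau_j\ge\sup_\lambda|c_\lambda(\theta)|$.

Our standard of comparison is the estimator of [3] with the Fejér kernel replaced by a smooth, even, compactly supported probability density $K$. Put $K_h=h^{-d}K(\cdot/h)$ and $\widetilde v=\widetilde K_h/\overline{\widetilde w}$, and let

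$$\check\theta_n(x)=1_\Sigma(x)\frac{|\Sigma|}n\sum_{i=1}^nY_iv(Z_i-x),\qquad h=\Big(\frac{\log n}n\Big)^{1/(2\kappa+2)}.$$

By the Appendix, $\sup|\check\theta_n-K_h*\theta|=\mathcal O(h)$ almost surely. For the indicator of any box, (2.1) therefore gives

$$d_{\mathcal H}(\check\theta_n,\theta)=_{a.s.}\mathcal O\big((\log n/n)^{1/(2\nu+d+2)}\big).\tag{3.7}$$

## 4. Inconsistency of Thresholding in the Hausdorff Metric

Let $\kappa>2$, let $\theta$ have a regular edge at $x_0$, and let $\widehat\theta_n$ satisfy (3.6). By the Borel–Cantelli lemma we may assume that $\Omega_n$ occurs for all large $n$.

Fix $2<\kappa'<\min(\kappa,3)$ and put $R=\theta-\widehat\theta_n$. For every index,

$$|c_\lambda(R)|\le C2^{\kappa'(j-J)}.\tag{4.1}$$

For the indices in (3.6), this follows from $\tau_j\le A2^{\kappa(j-J)}$. The remaining indices with $j<J$ have $\|2^{-j}k\|>n$, so $|c_\lambda(\theta)|\le C/n\le C\tau_j$. For $j\ge J$ it suffices that the coefficients of $\theta$ are bounded.

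In particular, $\widehat\theta_n-P_J\theta$ is uniformly bounded, and so are the coefficients of $\widehat\theta_n$. Summing over the levels, we obtain

$$\|\widehat\theta_n\|_\infty\le C,\qquad\|\nabla\widehat\theta_n\|_\infty\le C2^J.\tag{4.2}$$

Let $\mathbf n$ be the unit vector in the direction $\nabla F(x_0)$. Let $\chi\ge0$ be smooth, compactly supported and equal to 1 on the unit ball. For $0<\rho<1$ put

$$G(x)=\langle x-x_0,\mathbf n\rangle\,\chi((x-x_0)/\rho).$$

The $L^1$-norm of $G$ is $\mathcal O(\rho^{d+1})$, and those of its third derivatives are $\mathcal O(\rho^{d-2})$. By (2.2), $\psi$ is the third derivative of a rapidly decreasing function. Integration by parts thus gives

$$\sum_{k,e}\Big|\int G\psi_{(j,k,e)}\Big|\le C\rho^{d+1}\min\{1,(2^j\rho)^{-3}\}.$$

Parseval's identity and (4.1) now yield

$$\Big|\int RG\Big|\le C\rho^{d+1}(2^J\rho)^{-\kappa'}.\tag{4.3}$$

Suppose that $d_{\mathcal H}(\widehat\theta_n,\theta)\to0$ along a subsequence. By (4.2), along a further subsequence the functions $\widehat\theta_n(x_0+2^{-J}y)$ converge locally uniformly to a Lipschitz function $S(y)$. Convergence of the graphs forces

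$$\theta_0(x_0)\le S\le\theta_0(x_0)+\theta_1(x_0).$$

The rescaled residuals converge boundedly, almost everywhere, to

$$R_\infty(y)=\theta_0(x_0)+\theta_1(x_0)1_{\{\langle y,\mathbf n\rangle>0\}}-S(y),$$

and $\langle y,\mathbf n\rangle R_\infty(y)\ge0$. Taking $\rho=L2^{-J}$ in (4.3) and passing to the limit, we find

$$\int|\langle y,\mathbf n\rangle|\,|R_\infty(y)|\,\chi(y/L)\,dy\le CL^{d+1-\kappa'}\quad\text{for every }L\ge1.\tag{4.4}$$

But $S$ is Lipschitz. On every line parallel to $\mathbf n$ there is therefore an interval of fixed length, adjacent to the jump, on which $|R_\infty|\ge\theta_1(x_0)/4$. The left side of (4.4) is thus at least $cL^{d-1}$ for large $L$. This contradicts $\kappa'>2$.

The contradiction used only (4.2) and (4.3), and both are preserved by averaging. Also, (3.3) holds uniformly for translates of the basis by vectors in $[0,1]^d$, and a union bound over $n$ translates is still summable. We have established our first result.

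**Theorem 1:** *Under the assumptions on the wavelet and the basic assumptions, let $\nu+d/2>2$ and let $\theta$ have a regular edge. Every sequence of estimators of thresholding type satisfies*

$$\liminf_{n\to\infty}d_{\mathcal H}(\widehat\theta_n,\theta)>0\quad\text{almost surely.}$$

*The same holds after cycle spinning, that is, for averages of such estimators, with common $A$ and $J$, over at most $n$ nonrandom translates of the basis by vectors in $[0,1]^d$.*

## 5. Speed of Convergence of General Shrinkage

**Further assumptions:** The wavelet satisfies (2.3). The signal has a flat edge at $x_0=(t,x_0')$, and $t$ is normal in base 2.

Almost every $t$ is normal, and normality means that $(2^jt)$ is equidistributed modulo 1. Call the level $j$ *good* if $2^jt=u+l$ with $u\in U$ and $l\in\mathbb Z$. Uniformly in $0\le a\le b\le J$,

$$\#\{\text{good levels in }[a,b]\}=|U|(b-a)+o(J).\tag{5.1}$$

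We begin with a deterministic argument. Let $J$ be a large good level, let $\kappa>2$, and put

$$\alpha_1=\frac23-\frac\eta{36},\qquad\delta=2^{-\alpha_1J}.$$

Suppose that a bounded measurable function $f$ satisfies

$$d_{\mathcal H}(f,\theta)<\delta,\qquad|c_\lambda(f)|\le|c_\lambda(\theta)|+2^{\kappa(j-J)}\quad(1\le j\le J,\ 2^{-j}k\in\Sigma).\tag{5.2}$$

We will show that $f$ must then reproduce certain coefficients of level $J$ very accurately. All estimates below are uniform in $f$.

*Reduction to one variable.* The residual $R=\theta-f$ is uniformly bounded. Each point $(x,f(x))$ is within $\delta$ of $\Gamma_\theta$. In a fixed neighborhood of $x_0$ we therefore have

$$\operatorname{sgn}(x_1-t)R(x)\ge-C\delta,\qquad |R(x)|\le C\delta\ \text{ if }|x_1-t|>\delta.$$

Fix a Lipschitz probability density $\Phi$ on $\mathbb R^{d-1}$, supported sufficiently near $x_0'$. For $d=1$, the integrals over $x'$ and sums over $k'$ below are simply omitted. Put

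$$r(x_1)=\int R(x_1,x')\Phi(x')\,dx',\qquad\varrho(x_1)=1_{\{|x_1-t|\le\delta\}}\int|R(x_1,x')|\Phi(x')\,dx'.$$

Both functions are bounded, and in a fixed neighborhood of $t$,

$$r(x_1)=\operatorname{sgn}(x_1-t)\varrho(x_1)+\mathcal O(\delta).\tag{5.3}$$

Let $\pi_{jk'}=2^{-j(d-1)}\Phi(2^{-j}k')$. These weights are nonnegative and sum to $1+\mathcal O(2^{-j})$. Let $[j,l,k']$ denote the index with $k=(l,k')$ and $e=(1,0,\dots,0)$.

By (2.2), the function $\sum_{k'}\Phi(2^{-j}k')\prod_{i\ge2}\phi(2^jx_i-k_i)$ differs from $\Phi$ by $\mathcal O(2^{-j})$ in $L^1$. Hence

$$2^j\int r(x_1)\psi(2^jx_1-l)\,dx_1=\sum_{k'}\pi_{jk'}c_{[j,l,k']}(R)+\mathcal O(2^{-j}).\tag{5.4}$$

With $|\phi|$ in place of $\phi$, the same function is at most $C\Phi$ plus a function of $L^1$-norm $\mathcal O(2^{-j})$. For bounded $2^jt-l$, this gives

$$\sum_{k'}\pi_{jk'}|c_{[j,l,k']}(R)|\le C\Big(2^j\int\varrho+\delta+2^{-j}\Big).\tag{5.5}$$

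For such $l$, and for $\pi_{jk'}>0$, we also have

$$c_{[j,l,k']}(\theta)=\theta_1(t,2^{-j}k')\Psi(2^jt-l)+\mathcal O(2^{-j}).\tag{5.6}$$

*The effect of one good level.* Let $j\le J-p$ be large and good, with $2^jt=u+l$. By (2.4),

$$g_u(2^j(x_1-t))=\epsilon_1\psi(2^{j+p}x_1-2^pl-k_*)+a(u)\epsilon_0\psi(2^jx_1-l).$$

By (2.5) and (5.6), the coefficients of $\theta$ belonging to these two terms have signs $\epsilon_1$ and $\epsilon_0$. Their moduli are at least some $c_1\in(0,1]$. Condition (5.2) implies

$$\operatorname{sgn}(c_\lambda(\theta))\,c_\lambda(R)\ge-2^{\kappa(j-J)}$$

at level $j$, and likewise at level $j+p$. Since $a(u)>0$, (5.3) and (5.4) give

$$2^{-j}\int\varrho(x_1)\operatorname{sgn}(x_1-t)\,g_u(2^j(x_1-t))\,dx_1\ge-C\Delta_j,\tag{5.7}$$

where $\Delta_j=4^{-j}(\delta+2^{-j}+2^{\kappa(j-J)})$.

Introduce the truncated moments

$$m_j=\int\varrho(x_1)\min(|x_1-t|,2^{-j})\,dx_1,$$

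which are nonincreasing in $j$. Combining (5.7) with (2.6) and with (2.7), respectively, we obtain

$$m_j\le C\Delta_j\quad\text{if }2^j\delta\le y_0,\tag{5.8}$$

$$(1+\beta)m_{j+q}\le m_j+C\Delta_j.\tag{5.9}$$

*Iteration.* Let $a$ be the largest good level with $2^a\delta\le y_0$, and let $b=\lfloor5J/6\rfloor$. By (5.1), $a=\alpha_1J+o(J)$. Starting at $a$, select every $q$-th good level up to $b$, and call these $a=j_0<\dots<j_N$.

Use (5.8) at $j_0$ and then (5.9) repeatedly. This yields

$$m_J\le m_{j_N}\le C\sum_{i=0}^N(1+\beta)^{i-N}\Delta_{j_i}.$$

By (2.8) and (5.1), $(1+\beta)^{i-N}=2^{-\eta(b-j_i)+o(J)}$. Also $2^{-j}\le2^{o(J)}\delta$ for $j\ge a$. Since $\eta<1$, $\kappa>2$ and $b-a\ge J/6$ for large $J$, summation gives

$$m_J\le2^{o(J)}\Big(\delta^32^{-\eta J/6}+4^{-J}2^{-(\kappa-2)J/6}\Big)=4^{-J}2^{o(J)}\Big(2^{-\eta J/12}+2^{-(\kappa-2)J/6}\Big).\tag{5.10}$$

Because $\varrho$ is bounded, splitting its integral at $|x_1-t|=\zeta2^{-J}$ shows that

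$$2^J\int\varrho\le C\zeta+4^Jm_J/\zeta,\qquad0<\zeta\le1.$$

We optimize in $\zeta$ and apply (5.5). Writing $2^Jt=u+l$ with $u\in U$, we conclude that (5.2) entails

$$\sum_{k'}\pi_{Jk'}\,|c_{[J,l,k']}(\theta-f)|\le2^{-\varepsilon J}\tag{5.11}$$

for a fixed $\varepsilon>0$ and all large good $J$.

*Application without noise.* Suppose that $|c_\lambda(f)|\le|c_\lambda(\theta)|$ for all $\lambda$, and that $c_\lambda(f)=0$ for $j\ge J_0$. Let $J$ be the first good level with $J\ge J_0$, so $J=J_0+o(J_0)$. The second part of (5.2) holds with $\kappa=3$, while the sum in (5.11) is at least $c_1/2$. The first part of (5.2) must therefore fail, and $d_{\mathcal H}(f,\theta)\ge2^{-\alpha_1J}$.

*Application with noise.* Now let $\kappa=\nu+d/2>2$, and let $J$ be the largest good level with $\tau_J\le c_1$. Then $2^J\le n^{1/(2\kappa)}$, and $s_J=2^{-o(J)}$ by (5.1). On $\Omega_n$, every shrinkage estimator $f$ satisfies the second part of (5.2).

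For the indices in (5.11), we have $|\widehat c_\lambda|=|c_\lambda(\theta)|+\epsilon_0\xi_\lambda$ on $\Omega_n$. Shrinkage cannot repair a coefficient that the noise has made too small, so $|c_\lambda(\theta-f)|\ge(-\epsilon_0\xi_\lambda)^+$. The sum in (5.11) is thus at least

$$X_n=\sum_{k'}\pi_{Jk'}(-\epsilon_0\xi_{[J,l,k']})^+.$$

By (3.4) and Minkowski's inequality, $\mathbb EX_n\ge cs_J$ and $\mathbb EX_n^2\le Cs_J^2$. The Paley–Zygmund inequality shows that

$$\Omega_n'=\Omega_n\cap\{X_n\ge\tfrac12\mathbb EX_n\}$$

has probability bounded away from zero. On this event (5.11) is false for large $n$. Hence every shrinkage estimator has

$$d_{\mathcal H}(f,\theta)\ge2^{-\alpha_1J}\ge n^{-\alpha_1/(2\kappa)}.$$

Each $\Omega_n'$ is symmetric in the first $n$ observations. By the Hewitt–Savage zero-one law, infinitely many of these events occur almost surely. Fixing $\alpha\in(\alpha_1,2/3)$, we arrive at the main result.

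**Theorem 2:** *Let the wavelet satisfy the assumptions of Section 2, including (2.3). There is an $\alpha<2/3$, depending only on the wavelet, with the following properties for every bounded measurable signal that has a flat edge whose abscissa is normal in base 2.*

*(a) For all large $J$, every function $f=\sum_{j<J}\gamma_\lambda c_\lambda(\theta)\psi_\lambda$ with $|\gamma_\lambda|\le1$ satisfies*

$$d_{\mathcal H}(f,\theta)\ge2^{-\alpha J}.$$

*(b) Under the basic assumptions, with $\nu+d/2>2$, there are events $\Omega_n'$ with $\liminf_n\mathbb P(\Omega_n')>0$ on which all shrinkage estimators simultaneously satisfy*

$$d_{\mathcal H}(\widehat\theta,\theta)\ge n^{-\alpha/(2\nu+d)}.$$

*Almost surely, infinitely many of these events occur.*

In particular, the expected distance obeys the bound (1.3).

We finally show that a power bound is the right kind of conclusion for boxes. Condition (2.3) is not needed here. Let $\theta(x)=\prod_i1_{I_i}(x_i)$.

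The value at $u$ of the one-variable projection of $1_{[u,\infty)}$ onto the integer translates of $\phi$ is

$$H(u)=\sum_l\phi(u-l)\int_{u-l}^\infty\phi.$$

This function is continuous and periodic with mean $1/2$, so it lies in $(2/5,3/5)$ on some interval. Apply the ergodic theorem for the doubling map to the $2d$ endpoints of the $I_i$. For almost every box, there is a set of levels $j$ of positive density at which each $P_j1_{I_i}$ has values in $[1/3,2/3]$ at both endpoints of $I_i$. This density can be bounded below in terms of the wavelet and $d$ alone.

Let $r_i$ be the distance from $x_i$ to the nearer endpoint of $I_i$. The function $P_j1_{I_i}$ is $C2^j$-Lipschitz, and it is within $C/(1+2^jr_i)$ of $1_{I_i}(x_i)$ at $x_i$. Thus there are constants $0<y_1<y_2$ such that, at the levels just selected,

$$P_j1_{I_i}(x_i)\in[\tfrac14,\tfrac34]\ \text{ if }2^jr_i\le y_1,\qquad|P_j1_{I_i}(x_i)-1_{I_i}(x_i)|\le\tfrac1{10d}\ \text{ if }2^jr_i\ge y_2.$$

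Thin these levels to $1\le j_1<j_2<\cdots$, with $2^{j_{\ell+1}-j_\ell}\ge y_2/y_1$ and $j_\ell=\mathcal O(\ell)$.

Fix $x$ and $N$, and let $r$ be the distance in the maximum norm from $x$ to the boundary of the box. Put

$$D_\ell=\min\{P_{j_\ell}\theta(x),\,1-P_{j_\ell}\theta(x)\},$$

and let $L$ be the number of $\ell\le N$ with $2^{j_\ell}r\le y_1$. Some coordinate has $r_i\le r$, and so does every coordinate with $x_i\notin I_i$. Each coordinate has $2^{j_\ell}r_i\in(y_1,y_2)$ for at most one $\ell$.

Since $P_j\theta$ is the product of the one-variable projections, it follows that $D_\ell\ge8^{-d}$ for all but at most $d$ of the indices $\ell\le L$. The exceptional $D_\ell$ are bounded. For $L<\ell\le N$ we have $D_\ell\ge-C2^{L-\ell}$. Hence, for $1<z\le3/2$,

$$\sum_{\ell=1}^Nz^\ell D_\ell\ge z^L\Big(8^{-d}\sum_{\ell=0}^{L-1}z^{-\ell}-C_1\Big),$$

where $C_1$ depends only on the wavelet and $d$. Choose $z$ so close to 1 that $8^{-d}/(1-z^{-1})>C_1$. The right side is then bounded below uniformly in $L$. Therefore

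$$S_N=\sum_{\ell=1}^Nz^\ell P_{j_\ell}\theta\Big/\sum_{\ell=1}^Nz^\ell$$

takes its values within $Cz^{-N}$ of $[0,1]$.

If $r\ge2^{-N/2}$, the bound $|P_{j_\ell}\theta(x)-\theta(x)|\le C\min(1,2^{N/2-\ell})$ gives $|S_N(x)-\theta(x)|\le Cz^{-N/2}$. By (2.1), $d_{\mathcal H}(S_N,\theta)\le Cz^{-N/2}$.

Take $N$ maximal with $j_N\le J$, so that $N\ge cJ$ for large $J$. The function $S_N$ multiplies the coefficients of level $j<J$ by a factor $\gamma_j\in[0,1]$ and discards the others. Using $\widehat c_\lambda$, $\lambda\in\Lambda_n$, in place of the true coefficients changes it by $\mathcal O(\tau_J)$ on $\Omega_n$. Balancing the two errors proves the following.

**Theorem 3:** *Under the assumptions on the wavelet, there is an $\alpha_0>0$, depending only on the wavelet and $d$, with the following property. For the indicator $\theta$ of almost every box and all large $J$, there are factors $\gamma_j\in[0,1]$, depending on the box and on $J$, such that*

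$$d_{\mathcal H}\Big(\sum_{j<J}\gamma_jc_\lambda(\theta)\psi_\lambda,\ \theta\Big)=\mathcal O(2^{-\alpha_0J}).$$

*Under the basic assumptions, the corresponding shrinkage estimator, with $2^J\asymp(n/\log n)^{1/(2\nu+d+2\alpha_0)}$, converges almost surely at the speed $(\log n/n)^{\alpha_0/(2\nu+d+2\alpha_0)}$.*

**Example:** For the kernel of Section 1, Condition (3.1) follows from Equation (3.18) of [3]. Take $\sigma>1$ and a Meyer wavelet as in Section 2. Formula (1.2) has exponent $1/26$, and the linear estimator in (3.7) has exponent $1/12$. Thresholding is inconsistent for the square $[-1,1]^2$. For almost every small translate of the square, the exponent of any shrinkage estimator is strictly below $1/15$.

**Remarks:** Kelly [9] and Shim and Volkmer [11] established the Gibbs phenomenon for partial sums of wavelet expansions. The principle behind Section 4, that a vanishing moment forces overshooting, is classical. Oscillations after thresholding were described by Coifman and Donoho [4], who proposed cycle spinning to reduce them. Theorem 1 shows that cycle spinning does not remove them in the present setting.

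The constructions of Walter and Shen [12] and of Durand and Froment [7] mix or refill coefficients and need not satisfy (3.5). The known suboptimality of wavelets at curved edges (Candès and Donoho [2]) concerns integrated error and comes from a lack of sparsity. The obstruction in Theorem 2 is present at a flat edge, and even for $d=1$. We know of no earlier Hausdorff lower bound valid for all shrinkage rules.

At resolution $M=2^J$, the Fejér means in [3] have bias $\mathcal O(M^{-1/2})$. In one variable, the best trigonometric approximation of a bounded function has error $\mathcal O(\log M/M)$ (Sendov and Popov [10]). By Theorem 2(a), no summation method that shrinks wavelet coefficients reaches even $M^{-2/3}$ at a typical jump.

We have not determined the best exponent for a given wavelet, which lies between those of Theorems 2 and 3. In particular, we do not decide whether the best shrinkage is faster than (1.2). We have also not verified (2.3) for the whole Daubechies family. For a compactly supported wavelet it holds whenever $\psi$ keeps one sign near an end of its support, since $|\Psi|$ cannot be concave there.

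## Appendix

We prove (3.3), (3.4) and the estimate preceding (3.7). By (3.1), Plancherel's theorem and Fourier inversion,

$$\|v_\lambda\|_2\le C2^{\kappa j},\qquad\|v_\lambda\|_\infty\le C2^{(\kappa+d/2)j}.\tag{A.1}$$

Since $Y$ is bounded, for $\lambda\in\Lambda_n$ we get

$$\mathbb E\xi_\lambda^2\le Cs_j^2,\qquad\mathbb E\xi_\lambda^4\le Cs_j^4(1+2^{jd}/n)\le Cs_j^4.\tag{A.2}$$

Bernstein's inequality gives $\mathbb P(|\xi_\lambda|>\tau_j)\le2n^{-cC_0}$. The set $\Lambda_n$ has polynomial size, so (3.3) follows for large $C_0$.

For the lower bound in (3.4), choose an integer $m\ge\nu$. Choose $f^0,f^1$, each the $m$-th derivative of a smooth compactly supported function, with $\int f^e\psi^e=1$. This is possible because neither $\phi$ nor $\psi$ is a polynomial. Put

$$f(x)=\prod_if^{e_i}(2^jx_i-k_i).$$

Then $c_\lambda(f)=1$. For the indices in question, $w*f$ is supported in $\Sigma$. The upper bound in (3.1), together with the zeros of $\widetilde{f^0}$ and $\widetilde{f^1}$ at the origin, gives $\|w*f\|_2\le C2^{-\kappa j}$. Hence

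$$1=\Big(\int_\Sigma v_\lambda\,(w*f)\Big)^2\le C2^{-2\kappa j}\int_\Sigma v_\lambda^2.$$

Conditioning on the design shows that

$$\mathbb E\xi_\lambda^2\ge n^{-1}|\Sigma|\operatorname{Var}(E)\int_\Sigma v_\lambda^2\ge cs_j^2.$$

By Hölder's inequality and (A.2),

$$\mathbb E|\xi_\lambda|\ge(\mathbb E\xi_\lambda^2)^{3/2}(\mathbb E\xi_\lambda^4)^{-1/2}\ge cs_j.$$

Since $\xi_\lambda$ is centered, its positive and negative parts each have half this expectation. This proves (3.4).

Finally, the weight $v$ in $\check\theta_n$ satisfies (A.1) with $1/h$ in place of $2^j$, and $\|\nabla v\|_\infty\le Cn$. Also $\mathbb E\check\theta_n=K_h*\theta$ for large $n$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$ in $\Sigma$, and then the Borel–Cantelli lemma. Almost surely,

$$\sup|\check\theta_n-K_h*\theta|=\mathcal O\big(h^{-\kappa}\sqrt{\log n/n}\big)=\mathcal O(h).$$
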